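# Alias-Free Inference on Roughness under Irregular Volatility and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the roughness index $\alpha\in(-\frac12,\frac12)$ of a moving average whose kernel is a smooth perturbation of $x^\alpha$, observed at $n$ equidistant times in a fixed interval. We combine realized variations at many lags so that the position of the noise between observation times is cancelled. Suppose the noise is a martingale with bounded predictable variance rate and non-zero quadratic variation. Then $\alpha$ can be estimated at the rate
$$r_n=n^{-1/2}(\log n/\log\log n)^{3/2}.$$
No smoothness of the volatility is needed, and leverage and jumps of any activity are allowed. Around every $\alpha\ne0$ this rate is minimax, already for deterministic volatility in a Hölder ball of any order below $1/2$. We also give a local fractional bootstrap that is asymptotically exact for driftless Brownian noise with any bounded, predictable, non-zero volatility. Finally, under a tail condition on the kernel, we give a test whose level holds simultaneously over all independent time changes of Brownian noise, from a sample size that does not depend on the time change. For a non-zero null value, its detection rate $r_n$ is optimal.

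## 1 Introduction

The small-scale behavior of a moving average
$$X_t=\int_{-\infty}^t g(t-s)\,dM_s,\qquad g(x)\sim x^\alpha\quad\text{as }x\downarrow0,$$
has two sources: the *roughness index* $\alpha$ and the noise $M$. When $dM_s=\sigma_s\,dW_s$, $X$ is a Brownian semistationary ($\mathcal{BSS}$) process. Scientific hypotheses usually concern $\alpha$ alone. For instance, Kolmogorov's scaling law in turbulence corresponds to $\alpha=-1/6$. The noise is a nuisance parameter, and it is often irregular:

- in turbulence, the volatility is strongly intermittent (Corcuera et al., 2013);
- in energy markets, the noise has jumps (Barndorff-Nielsen et al., 2013);
- in finance, the volatility may be rough and depend on the noise that it modulates.

Corcuera et al. (2013), building on Barndorff-Nielsen et al. (2011), proved a central limit theorem (CLT) for the change-of-frequency (COF) estimator of $\alpha$. Bennedsen et al. (2016) sought a test of $H_0:\alpha=\alpha_0$ with more reliable size. Their *local fractional bootstrap* takes critical values from a simulated fractional Brownian motion (fBm). Both methods assume that $\sigma$ has Hölder regularity above $1/2$, so that it is nearly constant between observations.

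This paper determines what remains possible when that premise is dropped. For kernels such as $x^\alpha$ and $x^\alpha e^{-\lambda x}$, we prove four results.

1. One estimator converges at the rate $r_n$ uniformly over all martingale noises with bounded predictable variance rate, on the event that the quadratic variation is bounded away from zero (Theorem 3.1).
2. A modified local fractional bootstrap is asymptotically exact for each driftless $\mathcal{BSS}$ process with bounded, predictable, non-zero volatility (Theorem 3.2).
3. A block sign test has a non-asymptotic level bound that is uniform over all centered conditionally Gaussian noises with conditionally independent increments. The variance measure may be unbounded, singular or atomic (Theorem 3.3).
4. For $\alpha\neq0$, no estimator or uniformly valid test improves on $r_n$, even when $\sigma$ is deterministic and close to $1$ in a Hölder norm of order below $1/2$ (Theorem 4.1).

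Thus uniform root-$n$ inference is lost below Hölder regularity $1/2$. The loss is exactly $(\log n/\log\log n)^{3/2}$, and allowing arbitrary bounded volatility, leverage and jumps does not increase it.

The closest earlier results need more structure. Chong et al. (2021) obtain a CLT for $\alpha<0$ when the volatility has a semimartingale component. For pure-jump Lévy noise, Basse-O'Connor et al. (2017, 2018) show that limits of power variations depend on where the jumps fall between grid points. With symmetric stable noise, stochastic volatility and $\alpha>0$, the second of these papers estimates $\alpha$ at a logarithmic rate. Faster rates are known in the parametric stable model (Mazur et al., 2020). Bibinger and Sonntag (2023) treat jumps that are added to a fractional process rather than passed through its kernel. Pathwise methods (Cont and Das, 2026) target the variation index of the path, which under jumps is not determined by $\alpha$. Cavaliere et al. (2022) allow general heteroskedasticity in discrete time, where nothing happens between observations.

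Several of our devices have precedents. Combining lags to cancel a bias is the idea of multi-scale realized volatility (Zhang, 2006). Stable Richardson extrapolation on rounded, quadratically spaced nodes appears in Low et al. (2019). The block sign rule follows the principle of Kuchibhotla et al. (2024), with a fourth-moment sign bound of the kind used by He et al. (2008).

Section 2 gives the assumptions and explains the obstacle. Section 3 presents the estimator and the tests, Section 4 the lower bound, and Section 5 concludes. The weights are constructed in Appendix A, and the theorems are proved in Appendix B.

## 2 Setup, assumptions, and review of existing results

### 2.1 Setup and assumptions

On a filtered probability space, we observe $X_{i/n}$, $i=0,\dots,n$, where
$$X_t=X_0+A_t+\int_{-\infty}^t\big(g(t-s)-g(-s)\big)\,dM_s .$$
Fix $a\in(0,\frac12)$ and $L\ge3$.

**Assumption 1.** The kernel $g$ vanishes on $(-\infty,0]$ and is $C^2$ on $(0,\infty)$. For some $\alpha\in[-a,a]$,
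$$\Big|\frac{d^l}{dx^l}\big(g(x)-x^\alpha\big)\Big|\le Lx^{\alpha-l}\min(x,1),\qquad x>0,\quad l=0,1,2.$$

This is more restrictive than slow variation of $g(x)/x^\alpha$. It covers the power kernel $x^\alpha$, for which Brownian noise gives a multiple of an fBm with Hurst index $\alpha+\frac12$. For large $L$ it also covers the gamma kernel $x^\alpha e^{-\lambda x}$.

We use one of two assumptions on the noise.

**Assumption 2.** The process $M$ is càdlàg and has square-integrable martingale increments, with $d\langle M\rangle_t\le L\,dt$. The drift satisfies $|A_{t+h}-2A_t+A_{t-h}|\le Lh^{1+\alpha}$ on $[0,1]$.

The drift may be $\int_0^tg(t-s)b_s\,ds$ with $b$ bounded. We write $[M]_1$ for the quadratic variation over $(0,1]$.

**Assumption 2′.**

(i) $A=0$. Conditionally on a random locally finite measure $\tau$, $dM$ is a centered Gaussian white noise with variance measure $\tau$. The observed increments have finite conditional variances.

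(ii) For every $x\ge\frac12$, $\ \max_{[x,x+1/2]}|g''|\le L\max_{[x,x+1/2]}|g'|$.

Part (i) says that $M$ is a Brownian motion run on an arbitrary independent clock. Whenever $X$ is well defined, it includes every volatility independent of $W$, multifractal clocks, and symmetric stable noise. Part (ii) holds for the power kernel and, with $L$ large, for the gamma kernel.

Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they do not depend on $n$, or on the model within these assumptions.

### 2.2 Power variation and aliasing

Write $\Diamond_\upsilon X_i=X_{i/n}-2X_{(i-\upsilon)/n}+X_{(i-2\upsilon)/n}$. The COF estimator rests on the convergence
$$\sum_i(\Diamond_2X_i)^2\Big/\sum_i(\Diamond_1X_i)^2\ \to\ 2^{2\alpha+1}.$$
To see what this requires, let $x_+^\alpha=x^\alpha 1_{\{x>0\}}$ and define
$$k_\upsilon(x)=x_+^\alpha-2(x-\upsilon)_+^\alpha+(x-2\upsilon)_+^\alpha,\qquad h^\alpha_\upsilon(u)=\sum_{l\ge0}k_\upsilon(l+u)^2,\quad 0<u\le1 .$$
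A shock that occurs at distance $u/n$ before a grid point contributes to the lag-$\upsilon$ variation in proportion to $h_\upsilon^\alpha(u)$. This is the function in the limits of Basse-O'Connor et al. (2017). It is continuous on $(0,1]$, and its *average* obeys the scaling law:
$$\int_0^1h^\alpha_\upsilon(u)\,du=\kappa_\alpha\upsilon^{2\alpha+1},\qquad \kappa_\alpha=\int_0^\infty k_1(x)^2dx .$$
Smooth volatility spreads the noise evenly over $u$. Jumps and irregular volatility need not do so. We call the resulting dependence on $u$ *aliasing*.

## 3 Alias-free estimation and testing

Let $K_0$ be the absolute integer constant of Lemma A.2, and set
$$m=\lceil5\log n/\log\log n\rceil,\qquad T=K_0m^3,\qquad\eta=1-2a .$$
Then $\sqrt{T/n}\asymp r_n$. Throughout, $n$ is large enough for the construction to apply.

**Proposition 3.1.** *For each $\theta\in[-a,a]$, Appendix A constructs real weights $c_\upsilon=c_\upsilon(\theta,n)$, $1\le\upsilon\le16T$, with the following properties. Put $\Phi_{\theta,\alpha}=\sum_\upsilon c_\upsilon h_\upsilon^\alpha$ and $\bar\Phi_{\theta,\alpha}=\int_0^1\Phi_{\theta,\alpha}$, for $\alpha\in[-a,a]$.*

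(i) *$\sum|c_\upsilon|\le C$ and $\sum c_\upsilon(\upsilon/T)^2\ge c$.*

(ii) *$\bar\Phi_{\theta,\theta}=0$ and $\sup_{0<u\le1}|\Phi_{\theta,\theta}(u)|\le C/n$.*

(iii) *If $\theta\le\alpha+a$, then $\bar\Phi_{\theta,\alpha}$ has the sign of $\alpha-\theta$, and $|\bar\Phi_{\theta,\alpha}|\ge c|\alpha-\theta|T^{2\alpha+1}$.*

(iv) *For $0<u\le1$,*
$$|\Phi_{\theta,\alpha}(u)-\bar\Phi_{\theta,\alpha}|\le CT^{2\alpha+1}\big(T^{-\eta/3}|\alpha-\theta|u^{-1/2}+n^{-1}\big).$$

Part (ii) is the key property: at the true index, the square of a shock is cancelled wherever the shock occurs.

For a Lipschitz function $w:[0,1]\to[0,1]$, define the *alias-free variation*
$$Q_n(\theta;w)=\sum_\upsilon c_\upsilon(\theta,n)\sum_{i=32T}^nw(i/n)(\Diamond_\upsilon X_i)^2,\qquad Q_n(\theta)=Q_n(\theta;1).$$
Let $\hat\alpha_n$ be the smallest $\theta\in(-a+r_n\mathbb Z)\cap[-a,a]$ with $Q_n(\theta)\le0$. If there is none, set $\hat\alpha_n=a$.

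**Theorem 3.1.** *For $\varepsilon>0$ and $x\ge2$,*
$$\limsup_{n\to\infty}\ \sup\ \mathbb P\big(|\hat\alpha_n-\alpha|>xr_n,\ [M]_1\ge\varepsilon\big)\le\frac{C}{\varepsilon^2x},$$
*where the supremum is over all models satisfying Assumptions 1 and 2.*

**Remark 1.** The estimator does not use $L$. Let $X_t=\int_0^tg(t-s)\,dZ_s$, where $Z$ is any Itô semimartingale with locally bounded differential characteristics. After stopping and removing large jumps, $X$ agrees with a process satisfying Assumption 2 on an event of probability arbitrarily close to one. Hence, under Assumption 1, $\hat\alpha_n-\alpha=O_{\mathbb P}(r_n)$ on $\{[Z]_1>0\}$, with no moment condition.

We turn to $H_0:\alpha=\alpha_0$, with $\alpha_0\in[-a,a]$. By *separated alternatives* we mean a sequence of models with a fixed noise, $A=0$, and kernels satisfying Assumption 1 with indices $\alpha_n$ such that
$$|\alpha_n-\alpha_0|\le a,\qquad|\alpha_n-\alpha_0|/r_n\to\infty .$$
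Define
$$S_n=Q_n(\alpha_0)\Big/\Big(\sum_{i=32T}^n(\Diamond_TX_i)^4\Big)^{1/2}.$$
Following the idea of Bennedsen et al. (2016), let $S_n^*$ be the same statistic computed from a simulated fBm with Hurst index $\alpha_0+\frac12$. Write $\mathbb P^*$ for the law of the simulation.

**Theorem 3.2.** *Suppose Assumption 1 holds, $A=0$, and $dM_t=\sigma_t\,dW_t$. Let $\sigma$ be bounded and predictable, with $\int_0^1\sigma_t^2dt>0$ a.s. Under $H_0$,*
$$\sup_x\big|\mathbb P(S_n\le x)-\mathbb P^*(S_n^*\le x)\big|\to0 .$$
*Under separated alternatives, the two-sided test based on the quantiles of $S_n^*$ rejects with probability tending to one.*

This statement is for each fixed volatility process, which may depend on $W$. The next one is uniform.

Fix an integer $J$ and put $t_b=\frac12+\frac b{2J}$. For $b=1,\dots,J$, let $w_b$ be the tent function of height one on the middle third of $(t_{b-1},t_b]$. Let $RV_n=\sum_{i=1}^n(X_{i/n}-X_{(i-1)/n})^2$. The *block sign test* rejects $H_0$ when
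$$\min_bQ_n(\alpha_0;w_b)>n^{-2/3}RV_n\qquad\text{or}\qquad\max_bQ_n(\alpha_0;w_b)<-n^{-2/3}RV_n .$$

**Theorem 3.3.** (i) *There are $C$ and $n_0$, depending only on $a,L,J$, with the following property. Under $H_0$ and Assumptions 1 and 2′, for every $\tau$ and all $n\ge n_0$,*
$$\mathbb P(\text{reject}\mid\tau)\le2(59/60)^J+Cn^{-1/10}.$$

(ii) *Suppose $M$ satisfies Assumption 2 and $\int w_b\,d[M]>0$ a.s. for each $b$. Under separated alternatives, the rejection probability tends to one.*

Given a level $q$, choose $J$ with $2(59/60)^J<q$. The test then has level $q$ for all clocks at once, from a sample size that does not depend on the clock.

### 3.1 Implementation

1. Compute the weights for $\theta=\alpha_0$ from (A.4). This needs a product formula and one linear system of size $2\lfloor\sqrt m\rfloor$, neither of which involves the data.
2. Compute $S_n$ from the observations.
3. Simulate independent fBm samples with Hurst index $\alpha_0+\frac12$, and compute $S_n^*$ from each.
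4. Reject at level $q$ when $S_n$ lies outside the $q/2$ and $1-q/2$ quantiles of the simulated values.

The block sign test uses the same weights and needs no simulation.

## 4 The lower bound

Let $P^n_{\alpha,\sigma}$ be the law of the observed increments when $g(x)=x^\alpha$, $A=0$, and $dM=\sigma\,dW$ with $\sigma$ deterministic.

**Theorem 4.1.** *Let $0<|\alpha|<\frac12$ and $0<\gamma<\frac12$. There is $C=C(\alpha,\gamma)$ with the following property. For every sequence $|\delta_n|\le r_n$, there are deterministic functions $\sigma_n$ with $\|\sigma_n^2-1\|_{C^\gamma(\mathbb R)}\to0$ and constants $\varsigma_n\to1$ such that, for large $n$,*
$$\big\|P^n_{\alpha,\sigma_n}-P^n_{\alpha+\delta_n,\varsigma_n}\big\|_{TV}\le C|\delta_n|/r_n .$$

There are two consequences, both for $\alpha\ne0$.

*Estimation.* Take $\delta_n=cr_n$ with $c$ small, so that the distance is at most $\frac12$. Every estimator then errs by at least $cr_n/2$ with probability at least $\frac14$ under one of the two models. For $|\alpha|<a$ and large $n$, both models satisfy Assumptions 1 and 2, with $[M]_1\ge\frac12$. So the rate in Theorem 3.1 is minimax.

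*Testing.* Take $\delta_n=o(r_n)$. A test of $H_0$ at $\alpha_0=\alpha$ that has asymptotic level $q$ uniformly over a $C^\gamma$ ball around $\sigma=1$ has power at most $q+o(1)$ against $P^n_{\alpha+\delta_n,\varsigma_n}$. So the detection rate in Theorem 3.3 is optimal. Conversely, any scale-invariant test that consistently detects fBm alternatives at a distance $o(r_n)$ has worst-case size tending to one over that ball.

## 5 Conclusion

For the kernels of Assumption 1, inference on roughness does not require the noise to be locally homogeneous. Aliasing can be removed using lags of order $(\log n/\log\log n)^3$, and for $\alpha\ne0$ the resulting loss of precision cannot be avoided by a uniformly valid method. At $\alpha=0$ the function $h_\upsilon^\alpha$ is constant, and we make no optimality claim for testing that value.

Our constants were chosen to simplify the proofs. They are large, and we do not claim that the procedures as tuned here work in samples of a few dozen observations.

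## Appendix A. Expressions for $h_\upsilon^\alpha$ and $c_\upsilon$

For integers $j\ge1$, let $d_j(x)=x_+^\alpha-(x-j)_+^\alpha$ and $D_j(u)=\sum_{l\ge0}d_j(l+u)^2$. Put $z_k=2\pi\mathrm ik$ and $\hat f(k)=\int_0^1f(u)e^{-z_ku}du$. For $\operatorname{Re}z\ge0$, define
$$U_\alpha(z)=\int_0^\infty y^\alpha(1+zy)^\alpha e^{-y}dy,\qquad\Psi_\alpha(z)=4U_\alpha(z)-2^\alpha U_\alpha(z/2).$$

**Lemma A.1.** *For $k\ne0$,*
$$\hat D_j(k)=2\Gamma(2\alpha+1)z_k^{-2\alpha-1}-2z_k^{-\alpha-1}j^\alpha U_\alpha\big(1/(z_kj)\big),\tag{A.1}$$
$$\hat h^\alpha_\upsilon(k)=6\Gamma(2\alpha+1)z_k^{-2\alpha-1}-2z_k^{-\alpha-1}\upsilon^\alpha\Psi_\alpha\big(1/(z_k\upsilon)\big).\tag{A.2}$$

**Proof.** For real $z>0$, expanding the square gives
$$\int_0^\infty d_j(x)^2e^{-zx}dx=(1+e^{-zj})\Gamma(2\alpha+1)z^{-2\alpha-1}-2e^{-zj}z^{-\alpha-1}j^\alpha U_\alpha\big(1/(zj)\big).$$
Since $d_j\in L^2$, this extends by analyticity and continuity to $z=z_k$, where the left side is $\hat D_j(k)$. The parallelogram identity gives $h^\alpha_\upsilon=4D_\upsilon-D_{2\upsilon}$, and hence (A.2). ∎

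Let $\mu_p=\binom\alpha p\Gamma(\alpha+p+1)$ and $\psi_p=(4-2^{\alpha-p})\mu_p$. Because $|1+zy|\ge1$, Taylor's formula gives, for $q\ge1$,
$$\Big|U_\alpha(z)-\sum_{p<q}\mu_pz^p\Big|\le|\mu_q||z|^q,\qquad\Big|\Psi_\alpha(z)-\sum_{p<q}\psi_pz^p\Big|\le5|\mu_q||z|^q.\tag{A.3}$$
We have $|\psi_p|\ge2|\mu_p|$ and $|\mu_p|\le Cp!$. For $\alpha\ne0$ and $p\ge2$,
$$|\mu_{p+1}/\mu_p|=p-\frac{\alpha(1+\alpha)}{p+1}\in[1,p+1].$$

**Lemma A.2.** *There is an absolute integer $K_0$ with the following property. For all large $m$, all $\theta\in[-a,a]$, and $T=K_0m^3$, there are real numbers $\nu_j$, $m\le j\le2T$, such that*

(a) *$\sum|\nu_j|(j/T)^{-a}\le C$;*

(b) *$\sum\nu_j(j/T)^\zeta\ge\frac12$ for all $\zeta\ge0$;*

(c) *$\big|\sum\nu_j\Psi_\theta(1/(z_kj))-\Psi_\theta(0)\big|\le Cm^{-m/2}k^{-2}$ for all $k\neq0$.*

**Proof.** Here $\mu_p$ and $\psi_p$ refer to the index $\theta$.

*Step 1: extrapolation.* Let $j_0=2T$. For $1\le r\le m$, let $y_r=T/r^2$ and $j_r=\lfloor y_r\rfloor$. The $y_r$ are at least $2K_0$ apart, and $j_r\ge K_0m$. Let $\nu^0$ give the lag $j_r$ the weight
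$$\lambda_r=\prod_{0\le r'\le m,\ r'\ne r}\frac{j_r}{j_r-j_{r'}}.$$
These are the Lagrange weights for extrapolating from the nodes $1/j_r$ to $0$. Thus $\sum\lambda_rP(1/j_r)=P(0)$ for every polynomial $P$ of degree at most $m$.

For $r\ge1$, with $r'$ ranging over $\{1,\dots,m\}\setminus\{r\}$,
$$\prod_{r'}\frac{y_r}{|y_r-y_{r'}|}=\frac{2(m!)^2}{(m-r)!(m+r)!}\le2e^{-r^2/(2m)},$$
$$\sum_{r'}\frac1{|y_r-y_{r'}|}=\frac{r^2}T\sum_{r'}\frac{r'^2}{|r'^2-r^2|}\le\frac{r^2}{K_0m}.$$
Since $j_r\le y_r$ and $|j_r-j_{r'}|\ge|y_r-y_{r'}|-1$, rounding multiplies the product by at most $e^{2r^2/(K_0m)}$. The node $j_0$ contributes a factor of modulus at most $r^{-2}$. For $K_0\ge4$ we obtain $|\lambda_r|\le2r^{-2}$, and $|\lambda_0|\le5$ because the weights sum to one. As $2a<1$, $\nu^0$ satisfies (a).

The sum $\sum\lambda_r(j_r/T)^\zeta$ is the value at $0$ of the polynomial interpolating $f(x)=(Tx)^{-\zeta}$. In Newton's form it equals
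$$\sum_{q=0}^m f[1/j_0,\dots,1/j_q]\prod_{r<q}(-1/j_r).$$
All terms are non-negative, because $(-1)^qf^{(q)}\ge0$. The first is $2^\zeta\ge1$.

*Step 2: removing the low Fourier modes.* If $\theta=0$, then $\Psi_\theta$ is constant and we take $\nu=\nu^0$. Assume $\theta\ne0$, and let $k_0=\lfloor\sqrt m\rfloor$.

For an integer $K_1$, consider the $3m$ lags $K_1i$ with $m\le i<4m$. For $p<3m$, let $\ell^{(p)}$ be the weights on these lags for which $\sum_j\ell^{(p)}_jP(1/j)$ is the $p$-th coefficient of $P$ whenever $\deg P<3m$. The nodes $m/i$ lie in $(\frac14,1]$ and satisfy $|m/i-m/i'|\ge|i-i'|/(16m)$. Their Lagrange polynomials therefore have coefficients at most $C^m$. By scaling,
$$\|\ell^{(p)}\|_1\le C_0^m(K_1m)^p$$
for an absolute constant $C_0\ge1$. Fix integers $K_1\ge6C_0$ and $K_0\ge4C_0K_1$.

Define a square matrix, indexed by $1\le|k|\le k_0$ and $m\le p<m+2k_0$, by
$$G_{kp}=\frac{z_k^m}{\psi_p}\sum_j\ell^{(p)}_j\Psi_\theta\big(1/(z_kj)\big).$$
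Apply (A.3) with $q=3m$. Since $|\mu_{3m}/\mu_p|\le(3m)^{3m-p}$ and $p\le2m$,
$$|G_{kp}-z_k^{m-p}|\le3C_0^m(3/K_1)^{3m-p}\le3\cdot2^{-m}.$$
The matrix $(z_k^{m-p})$ is a Vandermonde matrix. Its nodes $1/z_k$ lie in the unit disc and are at least $1/(2\pi k_0^2)$ apart. Its inverse thus has entries at most $(4\pi k_0^2)^{2k_0}=e^{o(m)}$. Hence $G$ is invertible for large $m$, with $\|G^{-1}\|\le e^{o(m)}$ uniformly in $\theta$.

Let $R_k=\sum\nu_j^0\Psi_\theta(1/(z_kj))-\Psi_\theta(0)$. By (A.3) with $q=m$,
$$|z_k^mR_k|\le C|\mu_m|(K_0m)^{-m}.$$
Solve $Gt=-(z_k^mR_k)_k$, and put $\nu^1=\operatorname{Re}\sum_pt_p\ell^{(p)}/\psi_p$. Then
$$\sum\nu^1_j\Psi_\theta\big(1/(z_kj)\big)=-R_k,\qquad1\le|k|\le k_0.$$
Taking the real part is harmless, because the equations for $k$ and $-k$ are conjugate. For large $m$,
$$\|\nu^1\|_1\le e^{o(m)}C_0^m(K_1m)^{m+2k_0}(K_0m)^{-m}\le2^{-m}.$$

*Step 3.* Put $\nu=\nu^0+\nu^1$. Since $\nu^1$ is supported in $[m,T]$, (a) and (b) follow. The left side of (c) vanishes for $|k|\le k_0$. Moreover, $\nu$ still extrapolates polynomials of degree below $m$ exactly. So for $|k|>k_0$, (A.3) bounds the left side of (c) by
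$$Cm!\,(2\pi|k|m)^{-m}\le Cm^{-m/2}k^{-2}.\qquad∎$$

Write $\pi_\theta(x)=(x-1)(x-2^\theta)(x-2^{2\theta+1})=\sum_{l=0}^3\pi_{\theta,l}x^l$. The weights are
$$c_\upsilon=\sum_{(l,j):\ 2^lj=\upsilon}\pi_{\theta,l}\,\nu_j\,(j/T)^{-\theta}.\tag{A.4}$$

**Proof of Proposition 3.1.** By construction,
$$\sum c_\upsilon(\upsilon/T)^\zeta=\pi_\theta(2^\zeta)\sum\nu_j(j/T)^{\zeta-\theta}.$$
The choice $\zeta=0$ gives $\sum c_\upsilon=0$. The choice $\zeta=2$, with Lemma A.2(a,b), gives (i). The choice $\zeta=2\alpha+1$ gives $\bar\Phi_{\theta,\theta}=0$. It also gives (iii), because $\zeta\ge\eta$, and $\zeta-\theta\ge\eta$ when $\theta\le\alpha+a$.

Since $\sum c_\upsilon=0$, the first term of (A.2) cancels. Therefore, for $k\ne0$,
$$\hat\Phi_{\theta,\theta}(k)=-2z_k^{-\theta-1}T^\theta\sum_l\pi_{\theta,l}2^{l\theta}\sum_j\nu_j\Psi_\theta\big(1/(z_{2^lk}\,j)\big).$$
We have $\pi_\theta(2^\theta)=0$, and $m^{-m/2}\le n^{-2}$ for large $n$. By Lemma A.2(c), this coefficient is $O(T^\theta n^{-2}k^{-2})$. Summing over $k$ and using continuity proves (ii).

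For (iv), write $\Phi_{\theta,\alpha}-\bar\Phi_{\theta,\alpha}=\sum c_\upsilon e_\upsilon(\alpha,\cdot)$, where
$$e_\upsilon(\beta,u)=-2\upsilon^\beta\sum_{k\ne0}z_k^{-\beta-1}\Psi_\beta\big(1/(z_k\upsilon)\big)e^{z_ku}.$$
Split off $\Psi_\beta(0)$. By Hurwitz's formula, with $\zeta_H$ the Hurwitz zeta function,
$$\sum_{k\neq0}z_k^{-\beta-1}e^{z_ku}=\frac{u^\beta+\zeta_H(-\beta,1+u)}{\Gamma(\beta+1)},\qquad0<u<1.$$
The remaining series and its $\beta$-derivative converge absolutely, since $\Psi_\beta(z)-\Psi_\beta(0)$ and its $\beta$-derivative are $O(|z|)$. Hence
$$|e_\upsilon|+|\partial_\beta e_\upsilon|\le CT^{\max(\beta,0)}(\log T)\,u^{-1/2}.$$
Note that $\max(\alpha,0)\le2\alpha+1-\eta$. If $|\alpha-\theta|>\eta/2$, the bound on $e_\upsilon$ gives (iv). Otherwise, integrate the bound on $\partial_\beta e_\upsilon$ from $\theta$ to $\alpha$ and use (ii). The case $u=1$ follows by continuity. ∎

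## Appendix B. Proofs

### B.1 Preliminary estimates

We write $\Lambda$ for a quantity bounded by a constant times a fixed power of $T$, possibly different at each occurrence. Constants may depend on the Lipschitz constant of $w$.

Rescale by $Y_i=n^{\alpha+1/2}X_{i/n}$, $M^n_s=\sqrt nM_{s/n}$ and $g_n(x)=n^\alpha g(x/n)$. Then $d\langle M^n\rangle_s\le L\,ds$ under Assumption 2. Apart from the drift,
$$\Diamond_\upsilon Y_i=\int k^n_\upsilon(i-s)\,dM^n_s,\qquad k_\upsilon^n(x)=g_n(x)-2g_n(x-\upsilon)+g_n(x-2\upsilon).$$
Let $\omega_\upsilon(x)=\upsilon^\alpha\omega(x/\upsilon)$, where
$$\omega(x)=1_{\{x\le3\}}\sum_{l=0}^2(x-l)_+^\alpha+1_{\{x>3\}}x^{\alpha-2}.$$
Use Assumption 1 with $l=0$ for $x\le3\upsilon$, and with $l=2$ for $x>3\upsilon$. This gives
$$|k_\upsilon|+|k^n_\upsilon|\le C\omega_\upsilon,\qquad|k^n_\upsilon(x)-k_\upsilon(x)|\le C\upsilon^2n^{-1}(1+x)^{\alpha-1}\quad(x>0).\tag{B.1}$$
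For $\upsilon\le16T$, $0<u\le1$ and integers $l\ge0$, the definition of $\omega$ gives
$$\begin{gathered}\omega_\upsilon(l+u)\le\Lambda(1+u^\alpha)(1+l)^{\alpha-2},\qquad\sum_{l\ge0}\omega_\upsilon(l+u)^2\le C\upsilon^{2\alpha+1}(1+u^{2\alpha}),\\ \int\omega_\upsilon(x)\omega_\upsilon(x+l)\,dx\le C\upsilon^{2\alpha+1}(1+l/\upsilon)^{\alpha-2}.\end{gathered}\tag{B.2}$$

Put $\mathsf w_i=w(i/n)1_{\{32T\le i\le n\}}$ and
$$K_\upsilon(s,s')=\sum_i\mathsf w_i\,k^n_\upsilon(i-s)\,k^n_\upsilon(i-s').$$
Let $i(s)$ be the first integer strictly above $s$, and let $u(s)=i(s)-s$. From (B.1) and (B.2),
$$\big|K_\upsilon(s,s)-\mathsf w_{i(s)}h^\alpha_\upsilon(u(s))\big|\le\Lambda\big(1+u(s)^{2\alpha}\big)\Big(\frac1n+\sum_{l\ge1}|\mathsf w_{i(s)+l}-\mathsf w_{i(s)}|\,l^{2\alpha-4}\Big).\tag{B.3}$$
By (B.2), the Gram matrix of the functions $k^n_\upsilon(i-\cdot)$ has absolute row sums at most $C\upsilon^{2\alpha+2}$. Hence
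$$\int K_\upsilon(s,s')^2ds'\le C\upsilon^{2\alpha+2}\sum_i\mathsf w_i\,\omega_\upsilon(i-s)^2,\qquad\iint K_\upsilon^2\le Cn\upsilon^{4\alpha+3}.\tag{B.4}$$

**Lemma B.1.** *Let $\bar Q_n=n^{2\alpha}T^{-2\alpha-1}Q_n$. Under Assumptions 1 and 2,*
$$\Big|\bar Q_n(\theta;w)-\frac{\bar\Phi_{\theta,\alpha}}{T^{2\alpha+1}}\int_0^1w\,d[M]\Big|\le\xi_n\big(|\alpha-\theta|+r_n\big)+|N_n(\theta)|.$$
*Here $\xi_n\ge0$ does not depend on $\theta$, $\mathbb E\xi_n\le CT^{-\eta/3}$, and $\mathbb EN_n(\theta)^2\le Cr_n^2$.*

**Proof.** First let $A=0$. Itô's formula gives
$$\sum_i\mathsf w_i(\Diamond_\upsilon Y_i)^2=\int K_\upsilon(s,s)\,d[M^n]_s+2\int F_s\,dM_s^n,\qquad F_s=\int_{-\infty}^{s-}K_\upsilon(s,s')\,dM^n_{s'}.\tag{B.5}$$
To obtain $\bar Q_n$, multiply by $c_\upsilon/(nT^{2\alpha+1})$ and sum over $\upsilon$.

By the Itô isometry, applied twice, and (B.4), the martingale term in (B.5) has $L^2$ norm at most $C\sqrt nT^{2\alpha+3/2}$. Since $\sum|c_\upsilon|\le C$, its contribution has $L^2$ norm at most $Cr_n$. It goes into $N_n(\theta)$.

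For the other term, we claim that
$$\int_{\mathbb R}\big|K_\upsilon(s,s)-1_{(0,n]}(s)\,w(s/n)\,h^\alpha_\upsilon(u(s))\big|\,ds\le\Lambda .$$
On $(0,n]$ this follows from (B.3), because $\sum_i|\mathsf w_{i+l}-\mathsf w_i|\le Cl$ and $\sum l^{2\alpha-3}<\infty$. On $(-\infty,0]$ the integral is at most $\Lambda\sum_ii^{2\alpha-3}$. The $d[M^n]$-integrals of these errors, summed over all $\upsilon\le16T$, form one random variable with mean at most $\Lambda$. After normalization it is absorbed in $\xi_nr_n$.

What remains is
$$n^{-1}T^{-2\alpha-1}\int_0^nw(s/n)\,\Phi_{\theta,\alpha}(u(s))\,d[M^n]_s.$$
Apply Proposition 3.1(iv), noting that $n^{-1}\int_0^nu(s)^{-1/2}d[M^n]_s$ does not depend on $\theta$ and has mean at most $2L$.

Finally, the drift adds at most $Ln^{-1/2}\upsilon^{1+\alpha}$ to $|\Diamond_\upsilon Y_i|$, whose martingale part has $L^2$ norm at most $C\upsilon^{\alpha+1/2}$. So the drift changes the left side of (B.5) by at most $C\sqrt nT^{2\alpha+3/2}$ in $L^2$. This also goes into $N_n(\theta)$. ∎

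### B.2 Proof of Theorem 3.1

Let $c$ be the constant in Proposition 3.1(iii). Work on the event $\{[M]_1\ge\varepsilon,\ \xi_n\le c\varepsilon/4\}$. The second condition fails with probability tending to zero uniformly.

Consider grid points $\theta\le\alpha+a$ with $|\theta-\alpha|\ge(x-1)r_n$. By Lemma B.1, $Q_n(\theta)$ has strictly the sign of $\alpha-\theta$ unless $|N_n(\theta)|\ge c\varepsilon|\alpha-\theta|/2$. By Chebyshev's inequality, the probability that this exception occurs at some such point is at most
$$\sum_\theta\frac{Cr_n^2}{\varepsilon^2|\alpha-\theta|^2}\le\frac C{\varepsilon^2x}.$$
If no exception occurs, then $\hat\alpha_n\ge\alpha-xr_n$. For large $n$ we have $xr_n\le a$. Either $[\alpha+(x-1)r_n,\alpha+xr_n]$ contains a grid point, at which $Q_n<0$, or $\alpha+xr_n>a$. In both cases $\hat\alpha_n\le\alpha+xr_n$. ∎

### B.3 Proof of Theorem 3.2

Let $\alpha=\theta=\alpha_0$, and put
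$$q_i=T^{-2\alpha-1}\sum_\upsilon c_\upsilon(\Diamond_\upsilon Y_i)^2,\qquad V_n=n^{-1}T^{-4\alpha-2}\sum_{i=32T}^n(\Diamond_TY_i)^4 .$$
Then $S_n=\sum_{i=32T}^nq_i/\sqrt{nV_n}$. A superscript $\circ$ refers to the process with the power kernel, $\sigma=1$, and the same $W$. The sequence $q_i^\circ$ is stationary, and it is centered by Proposition 3.1(ii). Define
$$s_n^2=T^{-1}\sum_{l\in\mathbb Z}\operatorname{Cov}(q^\circ_0,q^\circ_l).$$

*Step 1: $c\le s_n\le C$.* The upper bound follows from (B.2) and Minkowski's inequality. For the lower bound, let $\chi(y)=\sum c_\upsilon|1-e^{\mathrm i\upsilon y/T}|^4$. The spectral representation of fBm and Parseval's identity give
$$s_n^2=C_\alpha T^{-4\alpha-3}\int_0^\pi\chi(T\lambda)^2\Big(\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-2\alpha-2}\Big)^2d\lambda\ \ge\ c\int_0^{\pi T}\chi(y)^2y^{-4\alpha-4}dy.$$
By Proposition 3.1(i), $|\chi(y)|\le C\min(1,y^4)$ and
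$$\int_0^\infty\chi(y)y^{-3}dy=C\sum c_\upsilon(\upsilon/T)^2\ge c.$$
Thus $\int|\chi|$ over some fixed compact subinterval of $(0,\infty)$ is bounded below, and so is $s_n$.

*Step 2: constant volatility.* By (B.2),
$$|\operatorname{Cov}(\Diamond_\upsilon Y^\circ_i,\Diamond_{\upsilon'}Y^\circ_{i+l})|\le\Lambda(1+|l|)^{\alpha-2},$$
and so $|\operatorname{Cov}(q_0^\circ,q_l^\circ)|\le\Lambda(1+|l|)^{2\alpha-4}$. For finitely many disjoint intervals $I\subset[0,1]$, consider
$$(s_n\sqrt{nT})^{-1}\sum_{i/n\in I}q_i^\circ.$$
Their variances tend to $|I|$ and their covariances tend to zero. Each is a centered Gaussian quadratic form with eigenvalues at most $\Lambda/\sqrt n$ in modulus, because the covariance matrix of all the $\Diamond_\upsilon Y_i^\circ$ has absolute row sums at most $\Lambda$. So each is asymptotically normal.

We use the theorem of Peccati and Tudor (2005): for multiple Wiener integrals of fixed orders with convergent covariances, marginal asymptotic normality implies joint asymptotic normality. Adjoining finitely many increments of $W$ shows that the convergence is stable, with a limit independent of $W$. Since the variables are functions of $W$, conditioning extends this to the whole underlying $\sigma$-field.

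The same covariance bound shows that the part of $V_n^\circ$ over $I$ has variance at most $\Lambda/n$. It therefore tends to $3\kappa_\alpha^2|I|$ in probability.

*Step 3: simple volatility.* Suppose that, on each interval $I=(t,t']$ of a finite partition of $(0,1]$, $\sigma$ equals a bounded $\mathcal F_t$-measurable variable $\sigma_I$. For $i/n\in I$, (B.1), (B.2) and the Burkholder–Davis–Gundy (BDG) inequality give
$$\|\Diamond_\upsilon Y_i-\sigma_I\Diamond_\upsilon Y_i^\circ\|_{L^4}\le\Lambda\big(n^{-1}+(1+i-nt)^{\alpha-3/2}\big).$$
These bounds sum over $i$ to at most $\Lambda$. By Step 2,
$$\Big(\frac{\sum_iq_i}{s_n\sqrt{nT}},\,V_n\Big)\xrightarrow{d}\Big(\mathcal N\Big(\int_0^1\sigma_t^4dt\Big)^{1/2},\ 3\kappa_\alpha^2\int_0^1\sigma_t^4dt\Big),\tag{B.6}$$
where $\mathcal N$ is standard normal and independent of $\sigma$.

*Step 4: general volatility.* Take $\sigma'$ simple on $(0,1]$, equal to $\sigma$ elsewhere, and with the same bound. Let $e(t)=\mathbb E(\sigma_t-\sigma_t')^2$. We can make $\int_0^1e$ arbitrarily small. Primes refer to $\sigma'$.

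By Proposition 3.1(ii) and the proof of Lemma B.1, the $d[M^n]$-terms of (B.5) contribute at most $\Lambda$ in $L^1$ to $\sum q_i$ and to $\sum q_i'$. For the martingale terms, write
$$F\sigma-F'\sigma'=(F-F')\sigma+F'(\sigma-\sigma').$$
Apply the isometry to the first part, and the Cauchy–Schwarz and BDG inequalities to the second. The squared $L^2$ distance between the martingale terms is then at most $C\iint K_\upsilon(s,s')^2e(s/n)^{1/2}\,ds'ds$. By (B.4) and (B.2), this is at most $CnT^{4\alpha+3}\epsilon_n$, where
$$\epsilon_n=\int_0^1\big(1+u(nt)^{2\alpha}\big)e(t)^{1/2}dt.$$
Likewise, BDG and (B.2) give
$$n^{-1}T^{-4\alpha-2}\sum_i\mathbb E|\Diamond_TY_i-\Diamond_TY'_i|^4\le C\epsilon_n.$$
The functions $t\mapsto u(nt)^{2\alpha}$ are uniformly integrable and $e$ is bounded. Hence $\sup_n\epsilon_n\to0$ as $\int e\to0$, and (B.6) extends to $\sigma$.

It follows that $\sqrt3\kappa_\alpha S_n/(s_n\sqrt T)\to N(0,1)$. The same holds for $S_n^*$, with the same deterministic normalization. Pólya's theorem gives the first claim.

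Under separated alternatives, define $V_n$ with $\alpha=\alpha_n$. Then $V_n=O_{\mathbb P}(1)$ by BDG, while $|\bar Q_n(\alpha_0)|/r_n\to\infty$ in probability by Lemma B.1 and Proposition 3.1(iii). So $|S_n|/\sqrt T\to\infty$ in probability, whereas the bootstrap quantiles are $O(\sqrt T)$. ∎

### B.4 Proof of Theorem 3.3

(i) Condition on $\tau$. The test is scale invariant, so we may compute it from $Y$. Write $Q_b$ and $RV$ for the resulting statistics, and $\tau_n$ for the variance measure of $M^n$. Then
$$\mathcal E:=\mathbb E\,RV=\int d(s)\,\tau_n(ds),\qquad d(s)=\sum_{i=1}^n\big(g_n(i-s)-g_n(i-1-s)\big)^2.$$
If $\mathcal E=0$, the test does not reject, so assume $\mathcal E>0$. We compare the kernels $K_\upsilon$ for $w=w_b$ with $d$ at *every* point $s$.

For $0\le s\le n-2$, the terms $i=i(s)$ and $i=i(s)+1$ give, with $u=u(s)$,
$$d(s)\ge\tfrac13\big(g_n(u)^2+g_n(1+u)^2\big)\ge c(1+u^{2\alpha}).$$

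*Inside the block.* Let $nt_{b-1}<s\le nt_b$. The kernels vanish unless $s\le n-2$. Since $|\mathsf w_{i+l}-\mathsf w_i|\le Cl/n$, the bounds (B.2), (B.3) and Proposition 3.1(ii) give
$$K_\upsilon(s,s)\le\Lambda d(s),\qquad\Big|\sum_\upsilon c_\upsilon K_\upsilon(s,s)\Big|\le\Lambda n^{-1}d(s).\tag{B.7}$$

*Before the block.* We claim that
$$K_\upsilon(s,s)\le\Lambda n^{-2}d(s),\qquad s\le nt_{b-1}.\tag{B.8}$$
For $s\ge0$, every $i$ with $\mathsf w_i\ne0$ has $i-s\ge cn$. So $K_\upsilon(s,s)\le\Lambda n^{2\alpha-3}\le\Lambda n^{-2}$.

For $s<0$, let $G$ be the maximum of $|g_n'|$ on $[n/2-s,\,n-s]$. By Assumption 2′(ii), $|g_n''|\le LG/n$ on this interval. Therefore $K_\upsilon(s,s)\le\Lambda G^2/n$. Also $|g_n'|\ge G/2$ on a subinterval of length $n/(4L)$, so $d(s)\ge cnG^2$. This proves (B.8).

Let $Q_b'$ be $Q_b$ computed with the noise restricted to $(nt_{b-1},nt_b]$, and put $\tilde Q_b=Q_b'-\mathbb EQ_b'$. The $\tilde Q_b$ are independent. By (B.7), $|\mathbb EQ_b'|\le\Lambda\mathcal E/n$. By (B.7), (B.8) and the Cauchy–Schwarz inequality, $\mathbb E|Q_b-Q_b'|\le\Lambda\mathcal E/n$.

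Since $RV$ is a non-negative Gaussian quadratic form,
$$\mathbb P(RV\le\epsilon\mathcal E)\le e^{1/2}\,\mathbb Ee^{-RV/(2\epsilon\mathcal E)}\le e^{1/2}(1+1/\epsilon)^{-1/2}.$$
Taking $\epsilon=n^{-2/9}$ and using Markov's inequality, we obtain
$$\mathbb P\Big(\max_b|Q_b-\tilde Q_b|>n^{-2/3}RV\Big)\le\Lambda n^{-1/9}\le Cn^{-1/10}.$$
Outside this event, rejection forces all the $\tilde Q_b$ to be positive, or all to be negative.

A non-zero centered Gaussian quadratic form $\xi$ satisfies $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. By Hölder's inequality, $(\mathbb E|\xi|)^2\ge\mathbb E\xi^2/15$. Its positive and negative parts both have mean $\mathbb E|\xi|/2$. By the Cauchy–Schwarz inequality, each sign therefore has probability at least $1/60$. Independence now gives (i).

(ii) By Lemma B.1 and Proposition 3.1(iii), $\operatorname{sign}(\alpha_n-\alpha_0)\,\bar Q_n(\alpha_0;w_b)/r_n\to\infty$ in probability for every $b$. Since $\mathbb E(Y_i-Y_{i-1})^2\le C$, the threshold in the same normalization is $O_{\mathbb P}(n^{-2/3})=o_{\mathbb P}(r_n)$. ∎

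### B.5 Proof of Theorem 4.1

Constants may now depend on $\alpha$ and $\gamma$. Write $\delta=\delta_n$, $z=2\alpha+1$, $z'=z+2\delta$, and
$$N=\lfloor\epsilon_0\log n/\log\log n\rfloor,\qquad R=N^3.$$
The small constant $\epsilon_0$ is chosen in Step 4. The constants implicit in $N^{O(N)}$ do not depend on it.

We take $\sigma_n^2(t)=1+v(nt)$, with $v$ even, $1$-periodic and of mean zero. The rescaled increments are then stationary Gaussian, with variogram
$$\mathbb E(Y_{i+j}-Y_i)^2=\tilde\kappa_\alpha j^z+\int_0^1D_jv,\qquad\tilde\kappa_\alpha=\int_0^\infty d_1(x)^2dx.$$
We choose $v$ so that this imitates a multiple of $j^{z'}$.

*Step 1: variograms produced by volatility.* Let $d=C_1N$, with $C_1$ a fixed positive integer. Let $P(x)=\sum_{p\le d}P_px^p$ have coefficients at most $|\delta|N^{O(N)}$. We claim that there is a cosine polynomial $v$, with frequencies at most $N^{O(1)}$ and coefficients at most $|\delta|N^{O(N)}$, such that
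$$\int_0^1D_jv=j^\alpha P(1/j)+O(|\delta|2^{-N}j^{-2}),\qquad j\ge1.\tag{B.9}$$

Let $\varphi_k(u)=\cos(2\pi ku)-2^z\cos(4\pi ku)$. This combination cancels the first term of (A.1). By (A.3),
$$k^{\alpha+1}\int_0^1D_j\varphi_k=j^\alpha\Big(\sum_{p<2d}\beta_p(kj)^{-p}+O\big((2d)!\,(kj)^{-2d}\big)\Big),$$
where
$$\beta_p=-2(2\pi)^{-\alpha-1-p}\cos\big(\tfrac\pi2(\alpha+1+p)\big)(1-2^{\alpha-p})\mu_p.$$
Because $\alpha\ne0$, we have $|\beta_p|\ge c^{p+1}$.

For a positive integer $k_*$, set $v=\sum_{l=1}^{2d}y_l(k_*l)^{\alpha+1}\varphi_{k_*l}$, where
$$\sum_ly_l\,l^{-p}=k_*^pP_p/\beta_p,\qquad0\le p<2d,$$
and $P_p=0$ for $p>d$. The inverse of this Vandermonde system has entries at most $(8d^2)^{2d}$. So $|y_l|\le|\delta|k_*^dN^{O(N)}$, and the remainder is at most $|\delta|N^{O(N)}k_*^{-d}j^{\alpha-2d}$. The implicit constants do not depend on $k_*$. Taking $k_*$ to be a large fixed power of $N$ proves (B.9).

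*Step 2: approximation at lags $j\ge N$.* Define a polynomial $F$ by
$$F(\sin^2\phi)=\Big(\frac{\sin N\phi}{N\sin\phi}\Big)^{14},$$
and let $\Omega(x)=(1-Nx)^3F(Nx/2)=\sum\Omega_px^p$. Its degree is at most $7N$, and $|\Omega_p|\le C^NN^p$.

For $y\ge N$, the relation $\sin^2\phi=N/(2y)$ gives $\phi\le\pi/4$ and $N\phi\asymp\sqrt{R/y}$. For $l\le2$, applying $(\phi\partial_\phi)^l$ to $\sin N\phi/(N\sin\phi)$ gives $O((1+N\phi)^{l-1})$. Hence
$$\Omega(1/y)\ge0,\qquad|(y\partial_y)^l\Omega(1/y)|\le C(1+R/y)^{-6}\qquad(y\ge N,\ l\le2).$$
Also $\Omega(1/y)\ge c$ for $y\ge R$. Consequently
$$b(z):=\int_N^\infty y^{\alpha-1-z}\Omega(1/y)\,dy\asymp R^{\alpha-z},$$
and $b(z')/b(z)\to1$ because $|\delta|\le r_n$.

For $x>0$, define
$$\rho(x)=\int_N^x\big((x/y)^{z'}-(x/y)^z\big)y^{\alpha-1}\Omega(1/y)\,dy.$$
Writing $\int_N^x=\int_N^\infty-\int_x^\infty$ gives
$$\rho(x)=b(z')x^{z'}-b(z)x^z-x^\alpha P^{(1)}(1/x),\tag{B.10}$$
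where $P^{(1)}$ has coefficients
$$\Omega_p\big((z'-\alpha+p)^{-1}-(z-\alpha+p)^{-1}\big)=O(|\delta|C^NN^p).$$
Differentiating the definition gives
$$(x\partial_x-z)\rho=2\delta\int_N^x(x/y)^{z'}y^{\alpha-1}\Omega(1/y)\,dy,$$
$$(x\partial_x-z')(x\partial_x-z)\rho=2\delta x^\alpha\Omega(1/x).$$
So $\rho$ vanishes to fifth order at $N$, and $\rho_+(x)=\rho(|x|)1_{\{|x|\ge N\}}$ is $C^4$.

Fix $0<\varepsilon<\min(2|\alpha|,\frac12-|\alpha|)$. For $y\le x$ and large $n$,
$$|(x/y)^{z'}-(x/y)^z|\le C|\delta|(x/y)^{z+\varepsilon}.$$
Together with the two differential identities and the bounds on $\Omega$, this gives
$$|(x\partial_x)^l\rho(x)|\le C|\delta|R^\alpha\min\{(x/R)^{\alpha+6},(x/R)^{z+\varepsilon}\}\qquad(x\ge N,\ l\le4).$$
Therefore
$$|\rho_+^{(l)}(x)|/b(z)\le C|\delta|R^{z-l}(1+|x|/R)^{z+\varepsilon-l},\qquad l\le4.\tag{B.11}$$

*Step 3: interpolation at lags $j<N$.* Take $C_1\ge7$. For $1\le l<N$, let
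$$E_l(j)=(l/j)^d\prod_{1\le i\le2N,\ i\ne l}\frac{j-i}{l-i}.$$
This is a polynomial in $1/j$ of degree at most $d$. It equals $1_{\{j=l\}}$ for integers $1\le j\le2N$. For $j>2N$ it is bounded by $(l/j)^d(Cj/N)^{2N}$.

The definition of $\rho$ gives $|\rho(l)|\le|\delta|C^N(N/l)^{7N}$. Hence the polynomial
$$P^{(2)}(1/j)=\sum_{l<N}l^{-\alpha}\rho(l)E_l(j)$$
has coefficients at most $|\delta|N^{O(N)}$. For $j>2N$,
$$|j^\alpha P^{(2)}(1/j)|\le|\delta|C^Nj^{1/2}(N/j)^{d-2N}\le|\delta|2^{-N}j^{-2},$$
provided $C_1$ is large enough. Thus, for all integers $j\ge1$,
$$\rho(j)-j^\alpha P^{(2)}(1/j)=\rho_+(j)+O(|\delta|2^{-N}j^{-2}).\tag{B.12}$$

*Step 4: the two models.* Apply Step 1 to $P=\tilde\kappa_\alpha(P^{(1)}+P^{(2)})/b(z)$. For $\epsilon_0$ small enough,
$$\|v(n\,\cdot)\|_{C^\gamma}\le n^\gamma r_nN^{O(N)}\le n^{\gamma+O(\epsilon_0)}r_n\to0.$$
For the second model, take
$$\varsigma_n^2=n^{2\delta}\,\frac{\tilde\kappa_\alpha\,b(z')}{\tilde\kappa_{\alpha+\delta}\,b(z)}\to1.$$
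Rescale both models by $n^{\alpha+1/2}$. By (B.9), (B.10) and (B.12), the second variogram minus the first is $\rho_1+\rho_2$. Here $\rho_1=\tilde\kappa_\alpha\rho_+/b(z)$, and $\sum_{j\in\mathbb Z}|\rho_2(j)|\le|\delta|/R$ for large $n$.

*Step 5: spectral densities.* Since $\frac12\le\sigma_n^2\le2$, both increment sequences have spectral densities. The first is bounded below by $c|\lambda|^{-2\alpha}$, by comparison with fractional Gaussian noise. Let $f$ be the second density minus the first. With $\nabla^4$ the central fourth difference,
$$|1-e^{\mathrm i\lambda}|^2f(\lambda)=-\frac1{4\pi}\sum_{j\in\mathbb Z}\nabla^4(\rho_1+\rho_2)(j)\cos j\lambda.$$
The contribution of $\rho_2$ is at most $C\lambda^4|\delta|/R$.

Put $a_j=\nabla^4\rho_1(j)$. By (B.11),
$$\sum|a_j|\le C|\delta|R^{z-3},\qquad|a_j|\le C|\delta|R^{-\varepsilon}|j|^{z+\varepsilon-4}.$$
Summation by parts gives $\sum a_j=0$. If $\alpha<0$, it also gives $\sum j^2a_j=0$, since then $z+\varepsilon<1$ and the boundary terms vanish by (B.11).

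When $\alpha>0$, use $|\cos x-1|\le C\min(1,x^2)$. When $\alpha<0$, use $|\cos x-1+x^2/2|\le C\min(x^2,x^4)$. In both cases,
$$\Big|\sum a_j\cos j\lambda\Big|\le C|\delta|R^{-\varepsilon}|\lambda|^{3-z-\varepsilon}.$$
Since $3-z=2-2\alpha>1$, the two bounds combine to give
$$|f(\lambda)|\le C|\delta|\,|\lambda|^{-2\alpha}\min\{(R|\lambda|)^{-\varepsilon},(R|\lambda|)^{-1}\},\qquad|\lambda|\le\pi.\tag{B.13}$$

*Step 6: total variation.* Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of the $n$ increments in the two models, and let
$$\Delta=\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F.$$
Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials in $e^{\mathrm i\lambda}$ for the weight $|\lambda|^{-2\alpha}$. The matrix $\Sigma_0$ dominates a constant times the Toeplitz matrix of this weight. By Bessel's inequality,
$$\Delta^2\le C\sum_{k,l}\Big|\int_{-\pi}^\pi p_k\bar p_lf\Big|^2\le C\int_{-\pi}^\pi f(\lambda)^2|\lambda|^{2\alpha}\sum_k|p_k(\lambda)|^2d\lambda.$$

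The sum $\sum_k|p_k(\lambda)|^2$ is the maximum of $|p(\lambda)|^2$ over polynomials $p$ of degree below $n$ and unit weighted norm. Reproduce $p$ with the Dirichlet kernel and apply the Cauchy–Schwarz inequality. Since $|2\alpha|<1$,
$$\sum_k|p_k(\lambda)|^2\le C\int_{-\pi}^\pi\min\{n^2,|e^{\mathrm i\lambda}-e^{\mathrm iy}|^{-2}\}\,|y|^{2\alpha}dy\le Cn(|\lambda|+1/n)^{2\alpha}.$$
Insert (B.13), substitute $y=R\lambda$, and use $R\le n$. This yields
$$\Delta^2\le C\delta^2\frac nR\int_0^\infty\min(y^{-2\varepsilon},y^{-2})(1+1/y)^{2|\alpha|}dy\le\frac{C\delta^2}{r_n^2}.$$
The integral is finite because $2\varepsilon+2|\alpha|<1$.

If $\Delta\le\frac12$, the Kullback–Leibler divergence between the two Gaussian laws is at most $\Delta^2/2$, and Pinsker's inequality bounds their total variation distance by $\Delta$. If $\Delta>\frac12$, that distance is at most $1<2\Delta$. The theorem follows. ∎
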